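\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\bA}{\mathbf A}
\newcommand{\bE}{\mathbf E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cO}{\mathcal O}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}

\begin{document}

\title[The Nash gap in risk-sensitive LQG network games]{The leading-order Nash gap in risk-sensitive linear-quadratic-Gaussian games on networks of large degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
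This paper determines, to leading order, how much an agent can gain by deviating from the decentralized mean-field strategies in a risk-sensitive linear-quadratic-Gaussian network game. Chen and Huang proved that the gain is $o(1)$ on dense graphs converging to a graphon. We allow sparse, directed and signed networks with small weights and bounded absolute row and column sums. We assume that the individual Riccati equation is solvable and that the initial states satisfy a Gaussian-type moment bound. The logarithmic Nash gap of an agent is then the sum of two explicit terms, a squared consistency error and a forecast variance, up to a remainder of third order. If the coupling in the dynamics acts through the noise coefficient, the variance term is also an asymptotic lower bound for all uniformly Lipschitz decentralized strategies, including nonlinear ones with memory. In the setting of Chen and Huang, the error $o(1)$ becomes $O(1/N+\varepsilon_N^2)$, where $\varepsilon_N$ is their approximation error, and the constant in front of $1/N$ is identified for Lipschitz data with a common initial covariance. The proofs complete the square in the control problem of an agent who knows the future noise of all other agents. An example is solved in closed form.
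\end{abstract}

\maketitle

\section{Introduction}

Mean-field game (MFG) theory \cite{HMC,LL} supplies decentralized strategies for games with many agents. Graphon mean-field games (GMFGs) \cite{CaH,GCH} do so for agents who interact over a large network. The strategies are justified by an $\varepsilon$-Nash theorem, which bounds the gain from a unilateral deviation. For risk-neutral network games, such theorems are given in \cite{CaH,ACL,LS}; the last of these also treats sparse graphs of growing degree. For homogeneous linear-quadratic games, Huang and Yang \cite{HY} obtained $\varepsilon=O(1/N)$. For scalar risk-neutral games with heterogeneous types and a common state average, Liu \cite{Liu} recently bounded $\varepsilon$ by a multiple of $1/N$ plus a squared consistency error.

Risk-sensitive linear-quadratic-Gaussian (LQG) control, in which the quadratic cost is exponentiated, goes back to Jacobson \cite{J}. MFGs with exponentiated costs are studied in \cite{TZB,MB,CLX,LFB}. Wang and Huang \cite{WH} proved an $O(1/N)$-Nash theorem for symmetric agents by rescaling Riccati equations. Chen and Huang \cite{CH} introduced the graphon model, where this symmetry is lost. Their main result \cite[Theorem 5.6]{CH} states that the GMFG strategies form an $\varepsilon$-Nash equilibrium with $\varepsilon=o(1)$. It requires bounded initial states and the inequality $BR^{-1}B^\top\ge2\gamma\sigma\sigma^\top$. It also requires a dense graph whose rows converge in $L^1$, which excludes Erd\H os--R\'enyi graphs.

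In this paper we compute the Nash gap of each agent to leading order on a general finite network, and we ask whether other decentralized strategies can reduce it. Let $a_{ij}$ be the interaction weights, with bounded absolute row and column sums. The small parameter is
\[
\rho_i^2=|a_{ii}|+\sum_j(a_{ij}^2+a_{ji}^2).
\]
It is at most $3/N$ in \cite{CH} and equals $2/d$ on a $d$-regular graph with weights $1/d$. Our contributions, all for sufficiently small $\rho=\max_i\rho_i$, are the following.

\begin{itemize}
\item Under (A1)--(A4) below, the logarithmic Nash gap of agent $i$ under the linear mean-field strategies is
\[
\gamma\big(\|\beta_i\|^2+\kappa_i\big)+O\big(\rho^3+\rho^2\|\beta_i\|\big)
\]
(Theorem \ref{thm:gap}). Here $\beta_i$ is the consistency error and $\kappa_i=O(\rho^2)$ is an explicit variance. The inequality $BR^{-1}B^\top\ge2\gamma\sigma\sigma^\top$ is replaced by solvability of the Riccati equation, without which the strategies are not defined.

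\item If in addition $D=\sigma D_0$ with $D_0$ bounded, then every profile of decentralized strategies with a fixed Lipschitz and growth bound has maximal gap at least $\gamma\max_i\kappa_i-o(\rho^2)$ (Theorem \ref{thm:opt}). The strategies may be nonlinear and may use the agent's whole state history. Consistent mean-field strategies are therefore optimal in this class, including the constant.

\item In the setting of \cite{CH} we obtain $\varepsilon=O(1/N+\varepsilon_N^2)$. For Lipschitz data with a common initial covariance we find the limit of $N$ times the gap. For random graphs sampled from Lipschitz data, with degree scale $d_N$ and $d_N/\log N\to\infty$, we obtain $\varepsilon=O(\log N/d_N)$ with high probability (Theorem \ref{thm:graphon}).
\end{itemize}

Several known ideas enter the proofs. Completing the square under an exponential change of measure is the method of Duncan \cite{Du}; see also \cite{LFB}. Comparison with a controller who knows the future is used in information relaxation \cite{BSS} and in online linear-quadratic control \cite{FS}. Removing one agent to gain independence is the cavity method \cite{MPV}. We combine these ideas so that the terms of first order in the fluctuation of the aggregate, which are estimated one by one in \cite{CH}, are collected in a factor that does not depend on the control.

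Section \ref{sec:problem} describes the game, and Section \ref{sec:design} introduces the strategies and the two coefficients. The gap is computed in Section \ref{sec:Nash}, and the lower bound is proved in Section \ref{sec:opt}. Section \ref{sec:graphon} returns to graphons, Section \ref{sec:example} contains the example, and Section \ref{sec:conclusion} has concluding comments.

\section{Problem formulation and preliminary}\label{sec:problem}

We write $|x|_Q^2=x^\top Qx$. For a function $h$ on $[0,T]$, put
\[
\|h\|^2=\int_0^T|h|^2\dd t,\qquad \|h\|_t=\sup_{s\le t}|h(s)|,\qquad |h|_*^2=\|h\|^2+|h(T)|^2 .
\]
The inner product of $L^2$ is $\langle\cdot,\cdot\rangle$. The $\ell^1$ and $\ell^2$ norms on $\R^N$ are $|\cdot|_1$ and $|\cdot|_2$.

\subsection{Preliminary}
The sub-Gaussian norm under a probability measure $\nu$ is
\[
[X]_\nu=\inf\{s>0:\ \E^\nu e^{|X|^2/s^2}\le2\}.
\]
It controls every $L^q$ norm with $q<\infty$. For a centered real $X$, the bound $[X]_\nu\le\delta$ is equivalent, up to absolute constants, to $\E^\nu e^{\lambda X}\le e^{\lambda^2\delta^2}$ for all $\lambda\in\R$; see \cite[Section 2.5]{V}. By Jensen's inequality, conditional expectation does not increase this norm, and $[\,|h|_*]_\nu\le\sqrt{1+T}\sup_t[h(t)]_\nu$.

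Let $0<\rho\le1$. We write $\nu'\approx\nu$ if
\begin{equation}\label{close}
\frac{\dd\nu'}{\dd\nu}=\frac{e^\Xi}{\E^\nu e^\Xi}\quad\text{with}\quad \E^\nu e^{c|\Xi|/\rho}\le C,
\end{equation}
where $c,C>0$ do not depend on $\rho$. Suppose that $w$ is a Brownian motion under $\nu$ and $\vartheta$ is progressively measurable with $[\|\vartheta\|]_\nu\le C\rho$. Then $\Xi=\int_0^T\vartheta^\top\dd w-\frac12\|\vartheta\|^2$ satisfies the bound in \eqref{close}, because
\begin{equation}\label{expint}
\E^\nu e^{\lambda\int_0^T\vartheta^\top\dd w}\le\big(\E^\nu e^{2\lambda^2\|\vartheta\|^2}\big)^{1/2},\qquad\lambda\in\R .
\end{equation}

\begin{lemma}\label{lem:close}
For sufficiently small $\rho$, the relation $\approx$ is symmetric and transitive, up to a change of constants. If $\nu'\approx\nu$, then
\begin{equation}\label{close1}
[X]_{\nu'}\le C[X]_\nu,\qquad |\E^{\nu'}X-\E^\nu X|\le C\rho\|X\|_{L^2(\nu)} .
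\end{equation}
If, moreover, $Y$ is measurable for a $\sigma$-field $\mathcal D$ and $\E^\nu[X|\mathcal D]=0$, then
\begin{equation}\label{close2}
|\E^{\nu'}[Y^\top X]|\le C\rho\,\|Y\|_{L^2(\nu')}\|X\|_{L^8(\nu)} .
\end{equation}
\end{lemma}

\begin{proof}
Let $f=\dd\nu'/\dd\nu$. Since $|e^{\pm\Xi}-1|\le|\Xi|e^{|\Xi|}$, we have $\|f^{\pm1}-1\|_{L^8(\nu)}\le C\rho$. Symmetry, transitivity and \eqref{close1} follow from the Cauchy--Schwarz inequality. For \eqref{close2}, put $\bar f=\E^\nu[f|\mathcal D]$ and $W=\E^\nu[(f-1)X|\mathcal D]$. Then
\[
|\E^{\nu'}[Y^\top X]|=|\E^\nu[Y^\top W]|\le\big(\E^\nu[\bar f|Y|^2]\big)^{1/2}\big(\E^\nu[|W|^2/\bar f]\big)^{1/2}.
\]
The first factor is $\|Y\|_{L^2(\nu')}$. By the inequalities of H\"older and Jensen, the second is at most $\|1/f\|_{L^2(\nu)}^{1/2}\|f-1\|_{L^8(\nu)}\|X\|_{L^8(\nu)}$.
\end{proof}

\subsection{The network game}
Let $\bA=(a_{ij})$ be a real $N\times N$ matrix. The state $x_i\in\R^n$ of agent $i$ satisfies
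\begin{equation}\label{state}
\dd x_i=(Ax_i+Bu_i+Dy_i)\dd t+\sigma\dd w_i,\quad x_i(0)=\xi_i,\qquad y_i=\sum_ja_{ij}x_j .
\end{equation}
The initial states $\xi_j$ and the standard Brownian motions $w_j$ are mutually independent under $\PP$. They generate the augmented filtration $\mathbb F=(\cF_t)$. For a fixed $\gamma>0$, the cost is $\cJ_i=\E e^{\gamma\Lambda_i}$, where
\[
\Lambda_i=\int_0^T\big(|x_i-\Gamma y_i|_Q^2+|u_i|_R^2\big)\dd t+|x_i(T)-\Gamma_fy_i(T)|_{Q_f}^2 .
\]
The model of \cite{CH} is the case $a_{ij}=g^N_{ij}/N$ with $g^N_{ij}\in[0,1]$. Put $K=R^{-1/2}B^\top$ and $M=K^\top K=BR^{-1}B^\top$. We fix $L\ge2$ and make four standing assumptions.

\smallskip
\textbf{(A1)} $A,B,D,\sigma,Q,R$ are bounded measurable matrix functions of $t$, and $\Gamma,\Gamma_f,Q_f$ are constant matrices. The weights $Q,Q_f,R$ are symmetric, $Q\ge0$, $Q_f\ge0$, and $R$ is uniformly positive definite.

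\textbf{(A2)} The following Riccati equation has a solution on $[0,T]$:
\begin{equation}\label{Riccati}
\dot\Pi+\Pi A+A^\top\Pi-\Pi(M-2\gamma\sigma\sigma^\top)\Pi+Q=0,\qquad\Pi(T)=Q_f .
\end{equation}

\textbf{(A3)} $\E\exp(\gamma\xi_j^\top\Pi(0)\xi_j+|\xi_j|^2/L)\le L$ for all $j$.

\textbf{(A4)} $\sum_j|a_{ij}|\le L$ and $\sum_j|a_{ji}|\le L$ for all $i$.

\begin{remark}
With $A_c=A-M\Pi$, equation \eqref{Riccati} reads
\[
\dot\Pi+\Pi A_c+A_c^\top\Pi+\Pi(M+2\gamma\sigma\sigma^\top)\Pi+Q=0 .
\]
Hence $\Pi\ge0$, and (A3) bounds $[\xi_j]_\PP$. The hypotheses (H1)--(H4) of \cite{CH} imply (A1)--(A4) for large $L$. In particular, their condition $M\ge2\gamma\sigma\sigma^\top$ is sufficient for (A2). Section \ref{sec:example} shows that it is not necessary.
\end{remark}

A \emph{regular profile} $\psi=(\psi_1,\dots,\psi_N)$ consists of decentralized strategies $u_j(t)=\psi_j(t,x_j)$, where $\psi_j$ is a Borel function on $[0,T]\times C([0,T];\R^n)$ with
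\[
|\psi_j(t,0)|\le L,\qquad|\psi_j(t,x)-\psi_j(t,x')|\le L\|x-x'\|_t .
\]
It is \emph{memoryless} if each $\psi_j(t,x)$ depends only on $t$ and $x(t)$.

A deviating agent may use any control in the set $\mathcal U$ of $\mathbb F$-progressively measurable processes $u$ with $\|u\|<\infty$ a.s. The other agents keep their feedback laws. Let $\mathcal U_c^i\subset\mathcal U$ consist of the controls generated by centralized feedback laws $\varphi(t,x_1(t),\dots,x_N(t))$ that are Lipschitz in the states. These are the deviations of \cite{CH}, except that we allow measurable dependence on $t$, as for the coefficients.

\begin{definition}
Let $\cJ_i^*=\inf_{u\in\mathcal U}\cJ_i(u,\psi_{-i})$. The \emph{Nash gap} of agent $i$ is
\[
\cG_i(\psi)=\log\cJ_i(\psi)-\log\cJ_i^* .
\]
The profile $\psi$ is an \emph{$\varepsilon$-Nash equilibrium} if $\cJ_i(\psi)\le\cJ_i^*+\varepsilon$ for all $i$.
\end{definition}

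The positive constants $c,C,\rho_0,\tau$, and those implied by $O(\cdot)$, depend only on $L,T,\gamma$ and the coefficients in (A1). They do not depend on $N$, $\bA$, $i$ or $\psi$. The threshold $\rho_0$ is decreased finitely many times.

\section{The design of decentralized strategies}\label{sec:design}

Let $A_\gamma=A_c+2\gamma\sigma\sigma^\top\Pi$. For a continuous path $z$, define $S=\cS z$ and $r^z$ as in \cite[Section 3]{CH}:
\begin{align}
&\dot S+A_\gamma^\top S+(\Pi D-Q\Gamma)z=0,\qquad S(T)=-Q_f\Gamma_fz(T),\label{S}\\
&\dot r^z-S^\top(M-2\gamma\sigma\sigma^\top)S+2S^\top Dz+|\Gamma z|_Q^2+\operatorname{Tr}(\sigma\sigma^\top\Pi)=0,\label{r}
\end{align}
with $r^z(T)=|\Gamma_fz(T)|_{Q_f}^2$. Put
\[
V^z(t,x)=x^\top\Pi(t)x+2x^\top(\cS z)(t)+r^z(t),\qquad J_i^z=\E e^{\gamma V^z(0,\xi_i)} .
\]
The map $\cS$ is linear, and $(\cS z)(t)$ depends only on the restriction of $z$ to $[t,T]$. Moreover,
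\begin{equation}\label{Sbound}
\|\cS z\|_T\le C|z|_*,\qquad|V^{z+e}(0,x)-V^z(0,x)|\le C|e|_*(|x|+|z|_*+|e|_*).
\end{equation}
The mean-field strategies have the form
\begin{equation}\label{linear}
u_i=-R^{-1}B^\top(\Pi x_i+S_i),
\end{equation}
with a deterministic continuous \emph{offset} $S_i$. For uniformly bounded offsets they form a regular profile once $L$ is large enough.

For any regular profile $\psi$, let $m_i=\E y_i$ and define the \emph{forecast variance}
\begin{equation}\label{kappa}
\kappa_i(\psi)=\E\int_0^T\big|K\,\E\big[\big(\cS(y_i-m_i)\big)(t)\,\big|\,\cF_t\big]\big|^2\dd t .
\end{equation}
If agent $i$ uses \eqref{linear}, its \emph{consistency error} is
\[
\beta_i=K(S_i-\cS m_i).
\]
If all agents use \eqref{linear}, the fluctuations $Y_j=x_j-\E x_j$ solve
\begin{equation}\label{Y}
\dd Y_j=\Big(A_cY_j+D\sum_la_{jl}Y_l\Big)\dd t+\sigma\dd w_j,\qquad Y_j(0)=\xi_j-\E\xi_j .
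\end{equation}
In that case \eqref{kappa} does not depend on the offsets, and we denote it by $\kappa_i$.

\begin{remark}\label{rem:consistent}
All $\beta_i$ vanish if $S_i=\cS z_i$, where
\[
\dot\mu_j=A_c\mu_j+Dz_j-M\cS z_j,\qquad\mu_j(0)=\E\xi_j,\qquad z_i=\sum_ja_{ij}\mu_j .
\]
This is the consistency condition on the finite network. Let $C_{\cS}$ be the Lipschitz constant of $z_j\mapsto\mu_j$ in the supremum norm. If $C_{\cS}\max_i\sum_j|a_{ij}|$ stays below a fixed number less than one, the contraction principle gives a solution bounded uniformly in $N$, as in \cite[Theorem 4.1]{CH}. The theorems below do not assume this contraction.
\end{remark}

For symmetric networks, $\kappa_i$ can be computed by the spectral decomposition familiar from \cite{GCH}. Given a covariance matrix $\Sigma^0$, define
\begin{equation}\label{phi}
\begin{aligned}
&\dot H_\lambda+A_\gamma^\top H_\lambda+H_\lambda(A_c+\lambda D)+\Pi D-Q\Gamma=0,&&H_\lambda(T)=-Q_f\Gamma_f,\\
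&\dot\Sigma_\lambda=(A_c+\lambda D)\Sigma_\lambda+\Sigma_\lambda(A_c+\lambda D)^\top+\sigma\sigma^\top,&&\Sigma_\lambda(0)=\Sigma^0,\\
&\phi(\lambda)=\int_0^T\operatorname{Tr}\big(MH_\lambda\Sigma_\lambda H_\lambda^\top\big)\dd t .
\end{aligned}
\end{equation}
Both differential equations are linear, with coefficients affine in $\lambda$. Hence $\phi$ is entire.

\begin{lemma}\label{lem:spectral}
If $\bA$ is symmetric and every $\xi_j$ has covariance $\Sigma^0$, then $\kappa_i=(\bA^2\phi(\bA))_{ii}$.
\end{lemma}

\begin{proof}
Let $(f_\ell)$ be an orthonormal eigenbasis of $\bA$, with eigenvalues $\lambda_\ell$. By \eqref{Y}, the processes $Y^\ell=\sum_jf_\ell(j)Y_j$ are uncorrelated. Each has drift $(A_c+\lambda_\ell D)Y^\ell$ and covariance $\Sigma_{\lambda_\ell}$. Variation of constants in \eqref{S} gives $\E[(\cS Y^\ell)(t)|\cF_t]=H_{\lambda_\ell}(t)Y^\ell(t)$. Since $y_i-m_i=\sum_\ell\lambda_\ell f_\ell(i)Y^\ell$, we get $\kappa_i=\sum_\ell\lambda_\ell^2f_\ell(i)^2\phi(\lambda_\ell)$.
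\end{proof}

\begin{remark}\label{rem:positive}
Suppose that $\sigma\sigma^\top$ is uniformly positive definite, $B$ is continuous, and $B(T)^\top Q_f\Gamma_f\ne0$. Then $\Sigma_\lambda(t)>0$ for $t>0$, and $KH_\lambda\ne0$ near $T$. So $\phi>0$ on $\R$, and in Lemma \ref{lem:spectral} we have $c\sum_ja_{ij}^2\le\kappa_i\le C\sum_ja_{ij}^2$.
\end{remark}

\section{$\varepsilon$-Nash equilibrium}\label{sec:Nash}

In this section we fix a regular profile $\psi$, an agent $i$, and a number $\rho>0$ with $\rho_i\le\rho\le\rho_0$.

\subsection{Removing one agent}
The closed-loop equations can be solved pathwise in terms of the independent inputs $\chi_j=\xi_j+\int_0^\cdot\sigma\dd w_j$, which satisfy $[\|\chi_j\|_T]_\PP\le C$. Let $C_1$ bound $|A|+L|B|+|A_c|+|D|$, and put
\[
|\bA|=(|a_{jl}|),\qquad\bE=\exp\big(C_1T(I+|\bA|)\big),\qquad\bar c_l=\sum_j|a_{ij}|\bE_{jl}.
\]
The matrix $\bE$ has nonnegative entries. By (A4), $|\bA|$ and $\bE$ have norm at most $C$ on $\ell^1$ and $\ell^\infty$, and hence on $\ell^2$. Thus
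\begin{equation}\label{cbar}
|\bar c|_1\le C,\qquad|\bar c|_2\le C\rho .
\end{equation}
Gronwall's inequality, applied componentwise, shows that the solutions for two families of inputs satisfy
\begin{equation}\label{compare}
\|x_j-x_j'\|_t\le\sum_l\bE_{jl}\|\chi_l-\chi_l'\|_t .
\end{equation}
The same bound holds for the subsystem formed by any subset of the agents.

For a continuous path $x$, let $X_j[x]$, $j\ne i$, solve the closed-loop equations of the other agents when $x_i$ is replaced by $x$. Define
\[
y^\circ=\sum_{j\ne i}a_{ij}X_j[0],\qquad\Delta[x]=a_{ii}x+\sum_{j\ne i}a_{ij}\big(X_j[x]-X_j[0]\big),
\]
and put $z=\E y^\circ$, $e=y^\circ-z$. The process $y^\circ$ is measurable for $\cO_i=\sigma(\xi_j,w_j:j\ne i)$. Whatever control $u$ agent $i$ uses, its state $x=x_i$ satisfies $y_i=y^\circ+\Delta[x]$ and
\begin{equation}\label{own}
\dd x=(Ax+Bu+Dy^\circ+D\Delta[x])\dd t+\sigma\dd w_i .
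\end{equation}

\begin{lemma}\label{lem:cavity}
\textup{(i)} Under $\psi$, $[\|x_j\|_T]_\PP\le C$ for all $j$, and $[\|X_j[0]\|_T]_\PP\le C$ for $j\ne i$.

\textup{(ii)} We have $\Delta[0]=0$ and
\[
\|X_j[x]-X_j[x']\|_t\le C(\bE|\bA|)_{ji}\|x-x'\|_t,\qquad\|\Delta[x]-\Delta[x']\|_t\le C\rho^2\|x-x'\|_t .
\]

\textup{(iii)} If a real function $G$ of the inputs satisfies $|G(\chi)-G(\chi')|\le\sum_lc_l\|\chi_l-\chi_l'\|_T$, then $[G-\E G]_\PP\le C(\sum_lc_l^2)^{1/2}$.

\textup{(iv)} $\|z\|_T\le C$ and $[\,|e|_*]_\PP\le C\rho$.
\end{lemma}

\begin{proof}
The solution with zero inputs is bounded by $C$, by (A4) and Gronwall's inequality. So (i) follows from \eqref{compare}.

The path $x$ adds $a_{ji}\int_0^\cdot Dx\,\dd t$ to the input of agent $j$. Hence \eqref{compare} gives the first bound in (ii). The second follows because $|a_{ii}|+\sum_l\bar c_l|a_{li}|\le C\rho^2$.

Part (iii) is the sub-Gaussian form of McDiarmid's inequality \cite{K}. Reveal the inputs one at a time. The $l$-th martingale difference of $G$ is bounded by $c_l(\|\chi_l\|_T+\E\|\chi_l\|_T)$, so its conditional moment generating function is at most $e^{C\lambda^2c_l^2}$. Multiplying these bounds proves (iii).

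Finally, (i) bounds $z$. By \eqref{compare}, part (iii) applies to each coordinate of $y^\circ(t)$ with the weights $\bar c_l$. This proves (iv).
\end{proof}

Define the offset of an agent who knows $\cO_i$, and its forecast, by
\[
S^\circ=\cS y^\circ,\qquad\hat S(t)=\E[S^\circ(t)|\cF_t].
\]
The forecast is obtained by integrating out the increments of $(w_j)_{j\ne i}$ after time $t$. It is therefore $\cO_i$-measurable and can be taken progressively measurable. Put
\[
\zeta=K(\hat S-\cS z),\qquad q=K(S^\circ-\hat S).
\]
Both processes are centered and $\cO_i$-measurable. By \eqref{Sbound} and Lemma \ref{lem:cavity},
\begin{equation}\label{zetaq}
\sup_t\big([\zeta(t)]_\PP+[q(t)]_\PP\big)\le C\rho .
\end{equation}
Under $\psi$ we have $\E\|y_i-y^\circ\|_T^2\le C\rho^4$. Consequently,
\begin{equation}\label{replace}
\|m_i-z\|_T\le C\rho^2,\qquad\kappa_i(\psi)=\E\|\zeta\|^2+O(\rho^3)=O(\rho^2).
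\end{equation}

\subsection{Completion of squares}
Let $\cH_t=\cF_t\vee\cO_i$ and $\mathbb H=(\cH_t)$. Then $w_i$ is an $\mathbb H$-Brownian motion, and the coefficients of $V^{y^\circ}$ are $\cH_0$-measurable. For $u\in\mathcal U$ with state $x$, put
\begin{gather*}
p=R^{1/2}u+K(\Pi x+\hat S),\qquad v=p+q,\\
\theta=2\gamma\sigma^\top(\Pi x+S^\circ),\qquad\theta^0=2\gamma\sigma^\top(\Pi x+\cS z).
\end{gather*}
Note that $p$ and $\theta^0$ are $\mathbb F$-adapted. Let $Z$ and $Z^0$ be the stochastic exponentials of $\int\theta^\top\dd w_i$ and $\int(\theta^0)^\top\dd w_i$.

It\^o's formula in $\mathbb H$, together with \eqref{Riccati}, \eqref{S}, \eqref{r} and \eqref{own}, gives
\begin{multline*}
\dd V^{y^\circ}(t,x)+\big(|x-\Gamma y^\circ|_Q^2+|u|_R^2\big)\dd t\\
=\big(|v|^2+2(\Pi x+S^\circ)^\top D\Delta[x]\big)\dd t+\gamma^{-1}\big(\theta^\top\dd w_i-\tfrac12|\theta|^2\dd t\big).
\end{multline*}
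Therefore
\begin{equation}\label{identity}
e^{\gamma\Lambda_i}=e^{\gamma V^{y^\circ}(0,\xi_i)}\,Z_T\,e^{\gamma(\|v\|^2+F[x])},
\end{equation}
where, writing $\Delta=\Delta[x]$,
\begin{align*}
F[x]={}&\int_0^T\Big(2(\Pi x+S^\circ)^\top D\Delta-2(x-\Gamma y^\circ)^\top Q\Gamma\Delta+|\Gamma\Delta|_Q^2\Big)\dd t\\
&-2\big(x(T)-\Gamma_fy^\circ(T)\big)^\top Q_f\Gamma_f\Delta(T)+|\Gamma_f\Delta(T)|_{Q_f}^2 .
\end{align*}
We have $F[0]=0$, and Lemma \ref{lem:cavity}(ii) gives
\begin{equation}\label{F}
|F[x]-F[x']|\le C\rho^2\|x-x'\|_T\big(\|x\|_T+\|x'\|_T+|y^\circ|_*\big).
\end{equation}

Call $u$ \emph{tempered} if either $\cJ_i(u,\psi_{-i})<\infty$, or $|u(t)|\le C\|x\|_t+\ell(t)$ for an $\cO_i$-measurable process $\ell$ with $\E\|\ell\|^2<\infty$.

\begin{lemma}\label{lem:mart}
If $u$ is tempered, then $Z$ and $Z^0$ are $\mathbb H$-martingales.
\end{lemma}

\begin{proof}
In this proof, constants may depend on $u$. We use only the bound $|\theta(t)|\le C(1+\|x\|_t+|y^\circ|_*)$, which $\theta^0$ also satisfies.

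Let $T_k=T\wedge\inf\{t:\int_0^t|\theta|^2\dd s\ge k\}$, and let $\E^k$ denote expectation under $Z_{T_k}\PP$. This measure agrees with $\PP$ on $\cH_0$. Its entropy relative to $\PP$ on $\cH_t$ is $h_k(t)/2$, where $h_k(t)=\E^k\int_0^{t\wedge T_k}|\theta|^2\dd s\le k$. Girsanov's theorem and a pathwise Gronwall estimate for \eqref{own} give
\[
\E^k\|x\|_{t\wedge T_k}^2\le C\Big(1+h_k(t)+\E^k\int_0^{t\wedge T_k}|u|^2\dd s\Big).
\]
If $u$ satisfies the growth bound, we insert that bound before applying Gronwall's inequality, and the last term disappears. If $u$ has finite cost, the entropy inequality and $Q,Q_f\ge0$ give
\[
\gamma\E^k\int_0^t|u|_R^2\dd s\le\tfrac12h_k(t)+\log\cJ_i(u,\psi_{-i}).
\]
In both cases $h_k(t)\le C(1+\int_0^th_k\,\dd s)$. Hence $\sup_k\E[Z_{T_k}\log Z_{T_k}]<\infty$. The variables $Z_{T_k}$ are thus uniformly integrable, and $\E Z_T=1$.
\end{proof}

For tempered $u$, set $J^\circ=\E e^{\gamma V^{y^\circ}(0,\xi_i)}$ and
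\[
\frac{\dd\QQ}{\dd\PP}=\frac{e^{\gamma V^{y^\circ}(0,\xi_i)}Z_T}{J^\circ},\qquad
\frac{\dd\QQ_0}{\dd\PP}=\frac{e^{\gamma V^z(0,\xi_i)}Z_T^0}{J_i^z}.
\]

\begin{lemma}\label{lem:measures}
The following hold, with constants independent of the tempered control $u$.

\textup{(i)} $c\le J_i^z\le C$ and $[\xi_i]_{\QQ_0}\le C$. The measure $\QQ_0$ agrees with $\PP$ on $\cO_i$ and makes $\xi_i$ independent of $\cO_i$. Also $\E^{\QQ_0}[q(t)|\cF_t]=0$.

\textup{(ii)} $\log J^\circ=\log J_i^z+O(\rho^2)$ and $\QQ\approx\QQ_0$.
\end{lemma}

\begin{proof}
The bounds in (i) follow from (A3), $\|z\|_T\le C$ and Jensen's inequality. On $\cH_0$, the density of $\QQ_0$ is a function of $\xi_i$ alone, which gives the second assertion. Since $\theta^0$ is $\mathbb F$-adapted, $(w_j)_{j\ne i}$ remains an $\mathbb F$-Brownian motion under $\QQ_0$. Hence $\E^{\QQ_0}[S^\circ(t)|\cF_t]=\hat S(t)$.

Put $\Xi_0=\gamma(V^{y^\circ}-V^z)(0,\xi_i)$. By \eqref{Sbound} and Lemma \ref{lem:cavity}(iv), $\E^{\QQ_0}e^{c|\Xi_0|/\rho}\le C$. The variable $\Xi_0$ is the sum of a term linear in $e$, with coefficients affine in $\xi_i$, and a term bounded by $C|e|_*^2$. By (i), the first has mean zero under $\QQ_0$. Thus $J^\circ/J_i^z=\E^{\QQ_0}e^{\Xi_0}=1+O(\rho^2)$.

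Under $\QQ_0$, the process $w^0=w_i-\int\theta^0\dd t$ is an $\mathbb H$-Brownian motion. With $\vartheta=\theta-\theta^0=2\gamma\sigma^\top\cS e$, the density $\dd\QQ/\dd\QQ_0$ is proportional to
\[
\exp\Big(\Xi_0+\int_0^T\vartheta^\top\dd w^0-\tfrac12\|\vartheta\|^2\Big).
\]
Since $[\|\vartheta\|]_{\QQ_0}\le C\rho$, condition \eqref{close} holds by \eqref{expint}.
\end{proof}

The next lemma shows that the logarithmic cost is, up to small errors, a constant plus the mean square of $p$. Write $\pi=(\E^\QQ\|p\|^2)^{1/2}$.

\begin{lemma}\label{lem:main}
There is a number $c_*=\log J_i^z+O(\rho^2)$, independent of $u$, with the following properties.

\textup{(i)} If $u\in\mathcal U$ has finite cost, then $\pi<\infty$ and
\[
\log\cJ_i(u,\psi_{-i})\ge c_*+\gamma\pi^2-C\rho^2(\rho+\pi+\pi^2).
\]

\textup{(ii)} Let $u$ be tempered. Suppose that $[\|p-\beta\|]_\QQ\le C\rho$ for a deterministic function $\beta$ with $\|\beta\|\le C$. Then
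\[
\log\cJ_i(u,\psi_{-i})=c_*+\gamma\pi^2+O\big(\rho^3+\rho^2\|\beta\|\big).
\]

\textup{(iii)} $\log\cJ_i^*=c_*+O(\rho^3)$. If $\psi$ is memoryless, the same holds for the infimum over $\mathcal U_c^i$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} By \eqref{identity},
\begin{equation}\label{JQ}
\cJ_i(u,\psi_{-i})=J^\circ\,\E^\QQ e^{\gamma(\|v\|^2+F[x])}.
\end{equation}
Under $\QQ$, the process $\tilde w=w_i-\int\theta\dd t$ is an $\mathbb H$-Brownian motion, and
\[
\dd x=\big(A_\gamma x+(2\gamma\sigma\sigma^\top-M)S^\circ+Dy^\circ+D\Delta[x]+K^\top v\big)\dd t+\sigma\dd\tilde w .
\]
Let $\bar x$ solve the same equation without the term $K^\top v$, with $\bar x(0)=\xi_i$. The restriction of $\QQ$ to $\cH_0$ does not depend on $u$, and $\tilde w$ is independent of $\cH_0$. Hence
\[
c_*=\log J^\circ+\gamma\E^\QQ\big[\|q\|^2+F[\bar x]\big]
\]
does not depend on $u$.

Put $U=1+|\xi_i|+|y^\circ|_*+\|\int_0^\cdot\sigma\dd\tilde w\|_T$. By Lemmas \ref{lem:close} and \ref{lem:measures}, $[U]_\QQ\le C$ and $[\|q\|]_\QQ\le C\rho$. Gronwall's inequality gives $\|\bar x\|_T\le CU$ and $\|x-\bar x\|_T\le C\|v\|$. So \eqref{F} yields
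\begin{equation}\label{F2}
|F[\bar x]|\le C\rho^2U^2,\qquad|F[x]-F[\bar x]|\le C\rho^2\|v\|(U+\|v\|).
\end{equation}
In particular, $c_*=\log J_i^z+O(\rho^2)$.

\textbf{Step 2.} Suppose $\pi<\infty$. Apply \eqref{close2} with $\nu=\QQ_0$, $\nu'=\QQ$, $\mathcal D=\cF_t$, $Y=p(t)$ and $X=q(t)$. After integration in $t$, this gives $|\E^\QQ\langle p,q\rangle|\le C\rho^2\pi$. Together with \eqref{F2} and $v=p+q$, it follows that
\begin{equation}\label{mean}
\log J^\circ+\gamma\E^\QQ\big[\|v\|^2+F[x]\big]=c_*+\gamma\pi^2+O\big(\rho^2(\rho+\pi+\pi^2)\big).
\end{equation}
By \eqref{F2}, $\|v\|^2+F[x]\ge\frac12\|v\|^2-C\rho^2U^2$. If the cost is finite, Jensen's inequality in \eqref{JQ} first shows that $\pi<\infty$. It then proves (i), in view of \eqref{mean}.

\textbf{Step 3.} Under the hypotheses of (ii), $U'=U+\|v-\beta\|/\rho$ satisfies $[U']_\QQ\le C$, and $\pi\le\|\beta\|+C\rho$. The variable $\Theta=\gamma(\|v\|^2+F[x]-\|\beta\|^2)$ satisfies
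\[
|\Theta|\le C(\rho\|\beta\|+\rho^2)(U')^2 .
\]
For small $\rho$ we therefore have
\[
0\le\log\E^\QQ e^\Theta-\E^\QQ\Theta\le\E^\QQ\big[\Theta^2e^{|\Theta|}\big]\le C(\rho^2\|\beta\|^2+\rho^4).
\]
Now (ii) follows from \eqref{JQ} and \eqref{mean}.

\textbf{Step 4.} Minimizing the bound in (i) over $\pi\ge0$ gives $\log\cJ_i^*\ge c_*-C\rho^3$. The feedback $u=-R^{-1}B^\top(\Pi x+\hat S)$ generates a tempered control with $p=0$. So (ii) gives $\log\cJ_i^*\le c_*+C\rho^3$.

If $\psi$ is memoryless, then $X[0]=(X_j[0])_{j\ne i}$ is a Markov process, and $\hat S(t)=h(t,X[0](t))$ for a function $h$. By \eqref{compare} on $[t,T]$ and \eqref{cbar}, $h(t,\cdot)$ has Euclidean Lipschitz constant at most $C\rho$. Consider the feedback
\[
u=-R^{-1}B^\top\big(\Pi x_i+h(t,(x_j)_{j\ne i})\big).
\]
It belongs to $\mathcal U_c^i$. By Lemma \ref{lem:cavity}(ii) it is tempered, with $|p(t)|\le C\rho^2\|x\|_t$. Since $\|x\|_T\le C(U+\|p\|+\|q\|)$, we get $\|p\|\le C\rho^2(U+\|q\|)$. By (ii), its logarithmic cost is $c_*+O(\rho^3)$.
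\end{proof}

We can now state the first main result. Only agent $i$ is required to use a linear strategy, and only $\rho_i$ is required to be small.

\begin{theorem}\label{thm:gap}
Suppose \textup{(A1)--(A4)} hold. Let $\psi$ be a regular profile in which agent $i$ uses \eqref{linear}, and let $\rho>0$ satisfy $\rho_i\le\rho\le\rho_0$. Then
\begin{equation}\label{gap}
\Big|\cG_i(\psi)-\gamma\big(\|\beta_i\|^2+\kappa_i(\psi)\big)\Big|\le C\rho^2\big(\rho+\|\beta_i\|\big),
\end{equation}
and $\cJ_i^*=J_i^{m_i}(1+O(\rho^2))$. In particular,
\begin{equation}\label{additive}
\cJ_i(\psi)-\cJ_i^*\le C\big(\rho^2+\|\beta_i\|^2\big).
\end{equation}
If $\psi$ is memoryless, these statements also hold with deviations restricted to $\mathcal U_c^i$.
\end{theorem}

\begin{proof}
The control \eqref{linear} is tempered. For this control, $p=\zeta+\beta$ with $\beta=K(\cS z-S_i)$. Regularity of $\psi_i$ gives $\|\beta\|\le C$, and \eqref{replace} gives $\|\beta+\beta_i\|\le C\rho^2$.

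The process $\zeta$ is centered and has the same law under $\QQ_0$ as under $\PP$. By \eqref{close1} and \eqref{zetaq},
\begin{equation}\label{zetaQ}
[\|\zeta\|]_\QQ\le C\rho,\qquad\|\E^\QQ\zeta\|\le C\rho^2,\qquad\E^\QQ\|\zeta\|^2=\E\|\zeta\|^2+O(\rho^3).
\end{equation}
With \eqref{replace}, this yields
\[
\pi^2=\|\beta_i\|^2+\kappa_i(\psi)+O\big(\rho^3+\rho^2\|\beta_i\|\big).
\]
Now \eqref{gap} follows from Lemma \ref{lem:main}(ii) and (iii).

By \eqref{Sbound}, \eqref{replace} and Lemma \ref{lem:measures}(i), $J_i^{m_i}=J_i^z(1+O(\rho^2))$. This gives the formula for $\cJ_i^*$. Finally, $\cJ_i(\psi)-\cJ_i^*=\cJ_i^*(e^{\cG_i}-1)$, and both $\cJ_i^*$ and $\cG_i$ are at most $C$. This proves \eqref{additive}. The last assertion follows from Lemma \ref{lem:main}(iii).
\end{proof}

\section{Optimality among decentralized strategies}\label{sec:opt}

Consistent offsets remove the term $\|\beta_i\|^2$ from \eqref{gap}. There are two ways in which other strategies might reduce the remaining term. An agent might estimate the aggregate from its own state history, or the population might use nonlinear feedback to reduce the fluctuations. We show that neither helps at leading order, under the following assumption.

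\smallskip
\textbf{(A5)} $D=\sigma D_0$ for a bounded measurable matrix function $D_0$.
\smallskip

This holds if $D=0$, and also if $\sigma\sigma^\top$ is uniformly positive definite. When (A5) is in force, constants may also depend on $D_0$.

\begin{theorem}\label{thm:opt}
Suppose \textup{(A1)--(A4)} hold, and let $\rho>0$ satisfy $\max_j\rho_j\le\rho\le\rho_0$. Let $\psi$ be any regular profile, and put $\cG=\max_j\cG_j(\psi)$.

\textup{(i)} If $\cG\le1$, then the controls $u_i$ generated by $\psi$ satisfy
\[
\max_i\E\big\|u_i+R^{-1}B^\top(\Pi x_i+\cS m_i)\big\|^2\le C(\cG+\rho)^\tau .
\]

\textup{(ii)} If \textup{(A5)} holds and $\cG\le1$, then
\[
\cG_i(\psi)\ge\gamma\kappa_i-C\rho^2(\cG+\rho)^\tau\qquad\text{for every }i .
\]

\textup{(iii)} If \textup{(A5)} holds, then $\cG\ge\gamma\max_i\kappa_i-C\rho^{2+\tau}$.
\end{theorem}

Here $\kappa_i$ is the forecast variance of the linear strategies, so it does not depend on $\psi$. Part (i) is a converse of the $\varepsilon$-Nash theorem: every regular approximate equilibrium is close to a consistent mean-field feedback. For memoryless profiles, restricting deviations to $\mathcal U_c^i$ changes each gap by $O(\rho^3)$ only, by Lemma \ref{lem:main}(iii).

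\begin{proof}
Assume $\cG\le1$. All costs are then finite. For each agent $i$ we use the notation of Section \ref{sec:Nash}, with the control generated by $\psi_i$. Define
\[
b_i(t,x)=R^{1/2}\psi_i(t,x)+K\big(\Pi x(t)+(\cS z)(t)\big).
\]
This functional is $C$-Lipschitz for $\|\cdot\|_t$ and is bounded by $C$ at $x=0$. We abbreviate $b_i(t)=b_i(t,x_i)$. Then $p=b_i+\zeta$. Put $B_i=(\E^\QQ\|b_i\|^2)^{1/2}$, so that $|\pi-B_i|\le C\rho$ by \eqref{zetaQ}.

\textbf{Step 1. The strategies are nearly linear.}
Lemma \ref{lem:main}(i) and (iii) give
\begin{equation}\label{lower0}
\cG_i(\psi)\ge\gamma\pi^2-C\rho^2(\rho+\pi+\pi^2).
\end{equation}
Hence $B_i^2\le C(\cG+\rho)$. Let $f=\dd\QQ/\dd\PP$. By Lemma \ref{lem:cavity}, the variables $|\xi_i|$, $|y^\circ|_*$, $\|\theta\|$ and $\|b_i\|$ have sub-Gaussian norm at most $C$ under $\PP$. With \eqref{expint}, this gives $\E e^{c|\log f|}\le C$. For a sufficiently small $\tau_1>0$, H\"older's inequality yields
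\[
\E\|b_i\|^2\le\big(\E[f\|b_i\|^2]\big)^{\tau_1}\Big(\E\big[f^{-\tau_1/(1-\tau_1)}\|b_i\|^2\big]\Big)^{1-\tau_1}\le CB_i^{2\tau_1}.
\]
Therefore
\begin{equation}\label{delta}
\delta^2:=\max_j\E\|b_j\|^2\le C(\cG+\rho)^{\tau_1}.
\end{equation}
Together with \eqref{replace}, this proves (i) for any $\tau\le\tau_1$. From now on, assume (A5).

\textbf{Step 2. An agent's path says little about the other agents' noise.}
Let $X$ be $\cO_i$-measurable with $\E X=0$, and let $Y$ be a function of the path $x_i$. We claim that
\begin{equation}\label{decor}
|\E^{\nu'}[Y^\top X]|\le C\rho\,\|Y\|_{L^2(\nu')}\|X\|_{L^8(\PP)}\qquad\text{for }\nu'\in\{\PP,\QQ\}.
\end{equation}
Let $(\nu,w)=(\PP,w_i)$ if $\nu'=\PP$, and $(\nu,w)=(\QQ_0,w^0)$ if $\nu'=\QQ$. By (A5), equation \eqref{own} has the form
\[
\dd x=\Phi(t,x)\dd t+\sigma(\vartheta\,\dd t+\dd w),\qquad\vartheta=D_0(e+\Delta[x]).
\]
Here $\Phi$ is a deterministic functional that is $C$-Lipschitz for $\|\cdot\|_t$ and bounded by $C$ at $x=0$. Gronwall's inequality gives $[\|x\|_T]_\nu\le C$, and hence $[\|\vartheta\|]_\nu\le C\rho$.

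For small $\rho$, Novikov's condition holds. So
\[
\nu_1=\exp\Big(-\int_0^T\vartheta^\top\dd w-\tfrac12\|\vartheta\|^2\Big)\,\nu
\]
is a probability measure that agrees with $\nu$ on $\cH_0$, and $\nu_1\approx\nu$. Under $\nu_1$, the process $w+\int\vartheta\,\dd t$ is an $\mathbb H$-Brownian motion. The path $x$ is a function of this Brownian motion and of $\xi_i$. It is therefore independent of $\cO_i$ under $\nu_1$. Also $\nu_1=\PP$ on $\cO_i$, and $\nu'\approx\nu_1$ by Lemma \ref{lem:close}. So \eqref{decor} is \eqref{close2} with $\mathcal D=\sigma(x_i)$.

\textbf{Step 3. The gap is at least the forecast variance of $\psi$.}
By \eqref{decor} and \eqref{zetaq}, $|\E^\QQ\langle b_i,\zeta\rangle|\le C\rho^2B_i$. With \eqref{zetaQ} and \eqref{replace}, this gives
\[
\pi^2\ge B_i^2-C\rho^2B_i+\kappa_i(\psi)-C\rho^3 .
\]
Insert this in \eqref{lower0}, use $\pi\le B_i+C\rho$ in the error term, and minimize over $B_i$. The result is
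\begin{equation}\label{lower1}
\cG_i(\psi)\ge\gamma\kappa_i(\psi)-C\rho^3 .
\end{equation}

\textbf{Step 4. The forecast variance is close to $\kappa_i$.}
Up to a deterministic function, the drift of $x_j$ is $A_cx_j+Dy_j+K^\top b_j$. The $(j,l)$ block of the fundamental matrix of \eqref{Y} has norm at most $\bE_{jl}$. Variation of constants therefore gives
\[
y_i-m_i=\sum_ja_{ij}Y_j+\mathcal R,\qquad\mathcal R(t)=\int_0^t\sum_lk_l(t,s)\big(b_l(s)-\E b_l(s)\big)\dd s .
\]
Here $Y$ solves \eqref{Y}, and the $k_l$ are deterministic matrices with $|k_l(t,s)|\le C\bar c_l$.

Fix $t$, $s$ and one coordinate of $\mathcal R$. Let $k_l$ now denote the corresponding row of $k_l(t,s)$, and put $G=\sum_lk_lb_l(s,x_l)$. For each $j$, let $X_l^j[\cdot]$ be the processes of Section \ref{sec:Nash} with agent $j$ removed, and define
\[
G^j=\sum_{l\ne j}k_l\,b_l\big(s,X_l^j[0]\big).
\]
This variable is $\cO_j$-measurable. Since $x_l=X_l^j[x_j]$, Lemma \ref{lem:cavity}(i) and (ii) give
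\[
\|G-G^j\|_{L^2(\PP)}\le Cc_j',\qquad\text{where } c'=\bar c+(\bE|\bA|)^\top\bar c,\quad|c'|_2\le C\rho .
\]
By \eqref{compare} and Lemma \ref{lem:cavity}(iii), $[G^j-\E G^j]_\PP\le C|\bE^\top\bar c|_2\le C\rho$. Apply \eqref{decor} to agent $j$, with $\nu'=\PP$ and $X=G^j-\E G^j$. We obtain
\begin{align*}
\operatorname{Var}G&=\sum_j\operatorname{Cov}\big(k_jb_j(s),G-G^j\big)+\sum_j\operatorname{Cov}\big(k_jb_j(s),G^j\big)\\
&\le C\sum_j\bar c_j(c_j'+\rho^2)\,\|b_j(s)\|_{L^2(\PP)} .
\end{align*}
By \eqref{cbar}, $\sum_j\bar c_j(c_j'+\rho^2)\le C\rho^2$. Integration in $s$ then gives $\sup_t\E|\mathcal R(t)|^2\le C\rho^2\delta$.

By \eqref{kappa} and \eqref{Sbound},
\[
\big|\kappa_i(\psi)^{1/2}-\kappa_i^{1/2}\big|\le C\big(\E|\mathcal R|_*^2\big)^{1/2}\le C\rho\,\delta^{1/2}.
\]
Both variances are $O(\rho^2)$ by \eqref{replace}, so $|\kappa_i(\psi)-\kappa_i|\le C\rho^2\delta^{1/2}$. Together with \eqref{delta} and \eqref{lower1}, this proves (ii) with $\tau=\tau_1/4$.

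Finally, (iii) is trivial if $\cG\ge\gamma\max_i\kappa_i$. Otherwise $\cG\le C\rho^2\le1$, and (iii) follows from (ii).
\end{proof}

\section{Graphon mean-field games}\label{sec:graphon}

Let $g:[0,1]^2\to[0,1]$ be a graphon, with integral operator $\mathbf G$ and sections $g_\alpha=g(\alpha,\cdot)$. Let $m^x:[0,1]\to\R^n$ be bounded and measurable. Suppose that $(\mu_\alpha,z_\alpha)_{\alpha\in[0,1]}$ is a bounded measurable solution of
\begin{equation}\label{GMFG}
\dot\mu_\alpha=A_c\mu_\alpha+Dz_\alpha-M\cS z_\alpha,\quad\mu_\alpha(0)=m_\alpha^x,\qquad z_\alpha=\int_0^1g(\alpha,\alpha')\mu_{\alpha'}\dd\alpha' .
\end{equation}
With $S_\alpha=\cS z_\alpha$, this is the GMFG equation system \cite[(4.1)--(4.2)]{CH}. Sufficient conditions for its solvability are given in \cite[Section 4]{CH}. A solution that is square integrable in $\alpha$ is bounded, because $g$ is bounded. We do not need uniqueness. In this section, constants may also depend on $g$, $m^x$ and the chosen solution.

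Let $I_1,\dots,I_N$ be the uniform partition of $[0,1]$, with midpoints $\alpha_i$. The profile $\hat u$ of \cite{CH} is \eqref{linear} with $S_i=\cS z_{\alpha_i}$. We take $L$ large enough for $\hat u$ to be regular. The approximation error used in \cite{CH} is
\[
\varepsilon_N=\max_i\sum_j\Big|a_{ij}-\int_{I_j}g(\alpha_i,\alpha)\dd\alpha\Big|
+\max_i\sup_{\alpha\in I_i}\|z_\alpha-z_{\alpha_i}\|_T
+\max_i\sup_{\alpha\in I_i}|\E\xi_i-m_\alpha^x| .
\]
We only need to test the network against the mean trajectories. Define
\[
\eta_N=\max_i|\E\xi_i-m_{\alpha_i}^x|+\max_i\Big\|\sum_ja_{ij}\mu_{\alpha_j}-z_{\alpha_i}\Big\|_T .
\]

\begin{theorem}\label{thm:graphon}
Suppose \textup{(A1)--(A3)} hold and \eqref{GMFG} has a bounded solution. On any network satisfying \textup{(A4)} and $\max_i\rho_i\le\rho\le\rho_0$, the profile $\hat u$ is an $\varepsilon$-Nash equilibrium with $\varepsilon\le C(\rho^2+\eta_N^2)$. Moreover, the following hold for large $N$.

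\textup{(i)} If $a_{ij}=g_{ij}^N/N$ with $g_{ij}^N\in[0,1]$, then $\varepsilon\le C(1/N+\varepsilon_N^2)$.

\textup{(ii)} Let $g$ and $m^x$ be Lipschitz and $a_{ij}=g(\alpha_i,\alpha_j)/N$. Let $\xi_i$ have mean $m_{\alpha_i}^x$ and covariance $\Sigma^0$. Then, uniformly in $i$,
\[
N\cG_i(\hat u)=\gamma\langle g_{\alpha_i},\phi(\mathbf G)g_{\alpha_i}\rangle+O(N^{-1/2}),
\]
with $\phi$ given by \eqref{phi}. If \textup{(A5)} also holds, then
\[
\lim_{N\to\infty}N\inf_{\psi\ \mathrm{regular}}\ \max_i\cG_i(\psi)=\gamma\max_{\alpha\in[0,1]}\langle g_\alpha,\phi(\mathbf G)g_\alpha\rangle .
\]

\textup{(iii)} Let $g$ and $m^x$ be Lipschitz and $\E\xi_i=m_{\alpha_i}^x$. Let $d_N\le N$ and $d_N/\log N\to\infty$. Before the game, join each pair $i\ne j$ independently with probability $d_Ng(\alpha_i,\alpha_j)/N$, and give each edge the weight $1/d_N$. Then, with probability tending to one, $\varepsilon\le C\log N/d_N$.
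\end{theorem}

\begin{proof}
The differences $h_j=\E x_j-\mu_{\alpha_j}$ satisfy
\[
\dot h_j=A_ch_j+D\sum_la_{jl}h_l+D\Big(\sum_la_{jl}\mu_{\alpha_l}-z_{\alpha_j}\Big).
\]
By (A4) and Gronwall's inequality, $\max_j\|h_j\|_T\le C\eta_N$. Hence $\|m_i-z_{\alpha_i}\|_T\le C\eta_N$ and $\|\beta_i\|\le C\eta_N$. The first assertion now follows from \eqref{additive}.

(i) Here (A4) holds and $\rho_i^2\le3/N$. For $\alpha\in I_j$ we have $|m_\alpha^x-m_{\alpha_j}^x|\le2\varepsilon_N$, so \eqref{GMFG} gives $\|\mu_\alpha-\mu_{\alpha_j}\|_T\le C\varepsilon_N$. The identity
\[
\sum_ja_{ij}\mu_{\alpha_j}-z_{\alpha_i}=\sum_j\Big(a_{ij}-\int_{I_j}g(\alpha_i,\alpha)\dd\alpha\Big)\mu_{\alpha_j}+\sum_j\int_{I_j}g(\alpha_i,\alpha)(\mu_{\alpha_j}-\mu_\alpha)\dd\alpha
\]
then shows that $\eta_N\le C\varepsilon_N$.

(ii) By \eqref{GMFG}, $z_\alpha$ and $\mu_\alpha$ are Lipschitz in $\alpha$. So $\eta_N\le C/N$, and \eqref{gap} gives $\cG_i(\hat u)=\gamma\kappa_i+O(N^{-3/2})$. Let $g^N$ be the step kernel with values $g(\alpha_i,\alpha_j)$, and let $\mathbf G^N$ be its operator. It acts on step functions as $\bA$ does. Lemma \ref{lem:spectral} therefore gives
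\[
N\kappa_i=\langle g_{\alpha_i}^N,\phi(\mathbf G^N)g_{\alpha_i}^N\rangle .
\]
We have $\sup|g^N-g|\le C/N$. The power series of $\phi$ then shows that $\phi(\mathbf G^N)-\phi(\mathbf G)$ has operator norm at most $C/N$. This proves the expansion. The limit follows from it and Theorem \ref{thm:opt}(iii).

(iii) By Bernstein's inequality, all degrees are at most $2d_N$ with probability tending to one. On that event (A4) holds and $\rho_i^2\le4/d_N$.

For fixed $i$ and $t$, the sum $\sum_ja_{ij}\mu_{\alpha_j}(t)$ has mean $z_{\alpha_i}(t)+O(1/N)$ over the random graph. Its terms are independent, are bounded by $C/d_N$, and have total variance at most $C/d_N$. By Bernstein's inequality, it differs from its mean by at most $C(\log N/d_N)^{1/2}$, outside an event of probability $N^{-3}$. Take a union bound over $i$ and the times $kT/N$, $0\le k\le N$. Since $\mu_\alpha$ and $z_\alpha$ are uniformly Lipschitz in $t$, we get $\eta_N^2\le C\log N/d_N$ with probability tending to one.
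\end{proof}

\begin{remark}
The hypotheses of \cite[Theorem 5.6]{CH} give $\varepsilon_N\to0$, so part (i) contains that theorem. In the situation of Remark \ref{rem:positive}, with $g\not\equiv0$, the limit in (ii) is positive. No sequence of regular profiles then has Nash error $o(1/N)$. Part (iii) is outside the scope of \cite{CH} even for dense graphs: if $d_N=N$ and $g\equiv1/2$, then $\varepsilon_N\ge1/2$.
\end{remark}

\section{Example}\label{sec:example}

Consider the scalar model with
\[
A=D=Q=0,\qquad B=R=\sigma=Q_f=\gamma=1,\qquad\xi_i=0,\qquad\Gamma_f\ne0,\qquad T<1 .
\]
Here $M-2\gamma\sigma^2=-1$, so condition (H4) of \cite{CH} fails. Assumption (A2) holds, with $\Pi(t)=1/(1-T+t)$. We have $A_c=-\Pi$ and $A_\gamma=\Pi$, and \eqref{phi} gives
\[
H_\lambda=-\Gamma_f,\qquad\Sigma_\lambda(t)=\frac{(1-T+t)^3-(1-T)^3}{3(1-T+t)^2},\qquad\phi\equiv\frac{\Gamma_f^2T^2(3-2T)}6 .
\]
Take any simple $d$-regular graph, with weights $1/d$. Under the strategies $u_i=-\Pi x_i$ all means vanish, so $\beta_i=0$. Theorem \ref{thm:gap} gives
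\[
\cG_i=\frac{\Gamma_f^2T^2(3-2T)}{6d}+O(d^{-3/2})\qquad\text{as }d\to\infty,
\]
uniformly in the graph and its size. By Theorem \ref{thm:opt}, no regular profile has a maximal gap with a smaller leading term.

\begin{remark}
Assumption (A5) cannot be dropped from Theorem \ref{thm:opt}(ii). Add to this model a second state coordinate $\tilde x_j(t)=\int_0^ty_j\,\dd s$, which has no noise and does not enter the costs. This leaves $\kappa_i$ unchanged. Fix $\delta>0$. Let agent $i$ use
\[
u_i(t)=-\Pi x_i(t)+\Gamma_f\,\delta^{-1}\big(\tilde x_i(t)-\tilde x_i((t-\delta)^+)\big),
\]
while the others keep $u_j=-\Pi x_j$. This profile is regular for an $L$ that depends on $\delta$. The other agents have gaps $O(1/d)$ by Theorem \ref{thm:gap}. For agent $i$,
\[
p(t)=\Gamma_f\Big(\delta^{-1}\int_{(t-\delta)^+}^ty_i\,\dd s-y_i(t)\Big),
\]
which is $\cO_i$-measurable. Since $y_i(0)=0$ and $\E|y_i(t)-y_i(s)|^2=O(|t-s|/d)$, we have $\E\|p\|^2\le C_0\delta/d$, with $C_0$ independent of $\delta$. Lemma \ref{lem:main} and \eqref{close1} give $\limsup_{d\to\infty}d\,\cG_i\le C_0\delta$. This is smaller than $\phi=d\kappa_i$ when $\delta$ is small.
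\end{remark}

\section{Conclusion}\label{sec:conclusion}

On networks with small weights and bounded row and column sums, the Nash gap of the risk-sensitive mean-field strategies has two leading terms. The first is a squared consistency error, which vanishes for consistent offsets. The second is the value of observing the other agents. Under (A5), no regular decentralized profile reduces the second term at leading order.

Our constants depend on the bound $L$ and on the size of $\Pi$. The results therefore do not cover strategies whose Lipschitz constants grow with $N$, nor risk parameters that approach the breakdown point of the Riccati equation as $N\to\infty$.

\begin{thebibliography}{99}

\bibitem{ACL} A. Aurell, R. Carmona, and M. Lauri\`ere, \emph{Stochastic graphon games: II. The linear-quadratic case}, Appl. Math. Optim. \textbf{85} (2022); arXiv:2105.12320.

\bibitem{BSS} D. B. Brown, J. E. Smith, and P. Sun, \emph{Information relaxations and duality in stochastic dynamic programs}, Oper. Res. \textbf{58} (2010), 785--801.

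\bibitem{CaH} P. E. Caines and M. Huang, \emph{Graphon mean field games and their equations}, SIAM J. Control Optim. \textbf{59} (2021), 4373--4399.

\bibitem{CH} T. Chen and M. Huang, \emph{Risk-sensitive linear-quadratic-Gaussian graphon mean-field games}, arXiv:2604.23313, 2026.

\bibitem{CLX} Y. Chen, T. Li, and Z. Xin, \emph{Risk-sensitive mean field games with major and minor players}, ESAIM Control Optim. Calc. Var. \textbf{29} (2023), Paper No. 6.

\bibitem{Du} T. E. Duncan, \emph{Linear-exponential-quadratic Gaussian control}, IEEE Trans. Automat. Control \textbf{58} (2013), 2910--2911.

\bibitem{FS} D. J. Foster and M. Simchowitz, \emph{Logarithmic regret for adversarial online control}, Proc. 37th International Conference on Machine Learning, 2020.

\bibitem{GCH} S. Gao, P. E. Caines, and M. Huang, \emph{LQG graphon mean field games: Analysis via graphon-invariant subspaces}, IEEE Trans. Automat. Control \textbf{68} (2023).

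\bibitem{HMC} M. Huang, R. P. Malham\'e, and P. E. Caines, \emph{Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle}, Commun. Inf. Syst. \textbf{6} (2006), 221--252.

\bibitem{HY} M. Huang and X. Yang, \emph{Linear quadratic mean field games: Decentralized $O(1/N)$-Nash equilibria}, J. Syst. Sci. Complex. \textbf{34} (2021); arXiv:2107.09168.

\bibitem{J} D. H. Jacobson, \emph{Optimal stochastic linear systems with exponential performance criteria and their relation to deterministic differential games}, IEEE Trans. Automat. Control \textbf{18} (1973), 124--131.

\bibitem{K} A. Kontorovich, \emph{Concentration in unbounded metric spaces and algorithmic stability}, Proc. 31st International Conference on Machine Learning, 2014.

\bibitem{LS} D. Lacker and A. Soret, \emph{A label-state formulation of stochastic graphon games and approximate equilibria on large networks}, Math. Oper. Res. \textbf{48} (2023); arXiv:2204.09642.

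\bibitem{LL} J.-M. Lasry and P.-L. Lions, \emph{Mean field games}, Jpn. J. Math. \textbf{2} (2007), 229--260.

\bibitem{LFB} H. Liu, D. Firoozi, and M. Breton, \emph{LQG risk-sensitive single-agent and major-minor mean-field game systems: A variational framework}, arXiv:2305.15364.

\bibitem{Liu} J. Liu, \emph{Nash bounds for entropy-regularized linear-quadratic games with continuous types}, arXiv:2611.38871, 2026.

\bibitem{MPV} M. M\'ezard, G. Parisi, and M. A. Virasoro, \emph{Spin glass theory and beyond}, World Scientific, 1987.

\bibitem{MB} J. Moon and T. Ba\c{s}ar, \emph{Linear quadratic risk-sensitive and robust mean field games}, IEEE Trans. Automat. Control \textbf{62} (2017), 1062--1077.

\bibitem{TZB} H. Tembine, Q. Zhu, and T. Ba\c{s}ar, \emph{Risk-sensitive mean-field games}, IEEE Trans. Automat. Control \textbf{59} (2014), 835--850.

\bibitem{V} R. Vershynin, \emph{High-dimensional probability}, Cambridge University Press, 2018.

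\bibitem{WH} Y. Wang and M. Huang, \emph{Risk-sensitive linear-quadratic mean-field games: Asymptotic solvability and decentralized $O(1/N)$-Nash equilibria}, J. Syst. Sci. Complex. \textbf{38} (2025).

\end{thebibliography}

\end{document}
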